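# Exact accuracy of estimating misclassification probability without a test sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find, with its exact constant, the best accuracy with which the misclassification probability of the histogram classifier can be estimated from its own training sample. Over all distributions the minimax mean squared error is asymptotically $\sqrt{\ln N}/(\pi\sqrt{2\pi}\,N)$, while leave-one-out gives only the order $N^{-1/2}$. We determine how this accuracy depends on the Bayesian risk and on the number $M\to\infty$ of points per cell, and prove that leave-one-out is asymptotically minimax exactly when $M\le(\frac14+o(1))\ln N$. We also obtain the shortest confidence intervals and the distributions that force their length.

## 1 Introduction

Because of overfitting, the error rate of a classifier on its training sample understates its risk. If no test sample is available, the missing part has to be recovered from the same data that produced the classifier. The basic question is how accurately this can be done, by a point estimate or by a confidence interval.

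Nedelko [1] proposed to look for exact answers for a particular method, the histogram classifier, by finding the distributions on which estimation is hardest. He calculated the maximal bias of empirical risk and found that it comes from a mixture of a uniform noisy part and a noiseless impulse. That work rests on three assumptions:

1) Nothing is known about the distribution.

2) The estimate sees the sample only through the empirical risk.

3) The classifier is the histogram classifier.

Here we remove the second assumption and optimize over all functions of the sample.

Earlier results concern particular estimates. For $k$ cells and $N$ points, the mean squared error of empirical risk is $O(k/N)$. That of leave-one-out is $O(N^{-1/2})$ for every $k$, and this order is attained [2, Ch. 23, 24]. Exact formulas for both are given in [3]. The recent lower bounds of [4] show that cross-validation with many folds cannot reach the order $1/N$, but they say nothing about other estimates. The exact minimax constant of [5] concerns the excess risk of the classifier rather than the estimation of its risk.

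We show that the optimal mean squared error is $\sqrt{\ln N}/(\pi\sqrt{2\pi}N)$. In the worst case, therefore, the training sample is worth an independent test sample of about $1.97N/\sqrt{\ln N}$ points. The optimal estimate is obtained by writing leave-one-out as an integral of Laguerre functions and cutting this integral off. The hardest distributions again consist, up to a small contamination, of nearly uniform noise and an impulse.

Several ideas come from elsewhere. Additive corrections of in-sample performance for many small problems are studied in [6]. Poissonization and product priors for additive functionals are standard [7]. The rate $\sqrt{\ln N}/N$ is known in density estimation for normal mixtures [8], and it arises here for a similar reason. Bessel functions control the bias of smoothed Poisson estimates in [9], and Laguerre perturbations of a prior give lower bounds in [10].

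## 2 Formulation of the problem

Let $X=\{0,1,2,\dots\}$ be the set of cells and $Y=\{0,1\}$ the set of classes. A distribution $c$ is given by $\alpha_j=\mathsf P(x=j)$ and $p_j=\mathsf P(y=1\mid x=j)$. The number of cells with $\alpha_j>0$ is finite but arbitrary.

In an i.i.d. sample of size $N$, let $a_j$ and $b_j$ be the numbers of points of classes 1 and 0 in cell $j$, and let $n_j=a_j+b_j$. The histogram classifier takes the majority in each cell. As in [1], a tie counts as half an error. Put $e(a,b)=1,\frac12,0$ for $a<b$, $a=b$, $a>b$ respectively. The risk and the empirical risk are
$$R=\sum_j\alpha_j\big(p_je(a_j,b_j)+(1-p_j)e(b_j,a_j)\big),\qquad \widetilde R=\frac1N\sum_j\min(a_j,b_j).$$
An estimate $\hat R$ is any function of the sample, possibly randomized.

We describe a distribution by two numbers. With $r_j=\alpha_j\min(p_j,1-p_j)$, put
$$R^*(c)=\sum_jr_j,\qquad M(c)=\frac1{R^*(c)}\sum_jr_j\,N\alpha_j,$$
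and $M(c)=0$ if $R^*(c)=0$. The first is the Bayesian risk. The second is the mean number of points per cell, with cells weighted by their noise. For $k$ equiprobable cells it equals the relative sample size $N/k$ of [1]. Let
$$\mathcal C(r,M)=\{c:\ R^*(c)\le r,\ M(c)\le M\}.$$
In particular, $\mathcal C(\frac12,\infty)$ contains all distributions.

The answer is expressed through the function
$$\Psi(M,T)=\frac1{\pi\sqrt{2\pi}}\int_0^T\Big(1-\frac{y^2}{4M}\Big)_+^{3/2}dy .$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Fix $r\in(0,\frac12]$ and let $M=M_N\to\infty$, where $M=\infty$ is allowed. Put*
$$\sigma^2=\frac{2r}N\,\Psi\big(M,\sqrt{\ln N}\big).$$
*Then, as $N\to\infty$, for every $x>0$,*
$$\inf_{\hat R}\sup_{c\in\mathcal C(r,M)}\mathsf E(\hat R-R)^2\sim\sigma^2,\qquad \inf_{\hat R}\sup_{c\in\mathcal C(r,M)}\mathsf P\big(|\hat R-R|>x\sigma\big)\to2\big(1-\Phi(x)\big).$$

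The upper bounds are proved in Section 3.4 and the lower bounds in Section 3.5.

We shall use three properties of $\Psi$. It has the order of $\min(\sqrt M,T)$, so $N\sigma^2\to\infty$. It satisfies $\Psi(M,sT)\le s\Psi(M,T)$ for $s\ge1$. It is increasing and concave in $M$, because
$$\partial_M\Psi=\frac3{\pi\sqrt{2\pi M}}\int_0^{T/(2\sqrt M)}x^2(1-x^2)_+^{1/2}dx$$
is positive and decreasing in $M$.

Throughout, $\ell=\ln N$. Constants $C$ may depend on fixed auxiliary parameters and functions, but not on $N$, $M$, $c$ or the cutoff $\Omega$ introduced below.

## 3 Histogram classifier

### 3.1 Description of the bias

We drop the index $j$ when speaking of one cell. The number of leave-one-out errors in a cell is
$$a\,e(a-1,b)+b\,e(b-1,a)=\min(a,b)+\breve W(a,b),$$
where
$$\breve W(a,b)=a\,\mathbf 1\{a=b\}+\tfrac12\max(a,b)\,\mathbf 1\{|a-b|=1\}.$$
So the leave-one-out estimate is $\breve R=\widetilde R+\frac1N\sum_j\breve W(a_j,b_j)$.

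In the *Poisson scheme* the sample size is Poisson with mean $\bar N$. All counts are then independent, and $a,b$ have means $\gamma^+=\gamma p$ and $\gamma^-=\gamma(1-p)$, where $\gamma=\bar N\alpha$. In this scheme put
$$\beta(\gamma,p)=\mathsf E\breve W(a,b),\qquad S_{\bar N}(c)=\frac1{\bar N}\sum_j\beta(\bar N\alpha_j,p_j).$$
Let $F_n$ be the expected risk for a sample of size $n$. The first lemma reduces our problem to estimating the nonrandom bias $S_N(c)$.

**Lemma 1.** *For a sample of size $N$, each of $\operatorname{Var}\widetilde R$, $\mathsf E(R-F_{N-1})^2$ and $\mathsf E(R-\widetilde R-S_N(c))^2$ is at most $C/N$.*

*Proof.* Let $\theta=2p-1$ and $m=\lfloor n/2\rfloor$. We have
$$\mathsf P(|a-b|\le1\mid n)=\binom nm\big(p(1-p)\big)^m\le\frac{C(1-\theta^2)^m}{\sqrt{n+1}},\qquad |\theta|(1-\theta^2)^m\le\frac1{\sqrt{2m+1}}.\tag1$$
The error probability within the cell is $\frac12-\frac12\theta\operatorname{sgn}(a-b)$. Given $n$, Hoeffding's inequality bounds its variance by $\theta^2e^{-n\theta^2/2}\le C/(n+1)$. By (1), its conditional mean changes by at most $C/(n+1)$ when $n$ grows by one.

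For $n$ binomial with parameters $N-1$ (or $N$) and $\alpha$, we have $\mathsf E(n+1)^{-i}\le2(N\alpha)^{-i}$ for $i=1,2$. Hence $|F_N-F_{N-1}|\le C\sum_j\alpha_j^2/(N\alpha_j)=C/N$. It follows that $|F_n-F_N|\le C|n-N|/N$ for all $n\ge0$.

The cells are independent given all $n_j$, so the mean conditional variance of $R$ is at most $C/N$. By the Efron–Stein inequality, the variance of its conditional mean is at most $CN\sum_j\alpha_j^3/(N\alpha_j)^2=C/N$. This proves the second bound. The first holds because one point changes $N\widetilde R$ by at most 1.

In the Poisson scheme $\mathsf E\,\gamma^+e(a,b)=\mathsf E\,a\,e(a-1,b)$, and similarly for the other class. So for $\bar N=N$ the expected risk equals $\frac1N\mathsf E\sum_j\min(a_j,b_j)+S_N(c)$. Passing to a sample of size exactly $N$ changes both expectations by $O(N^{-1/2})$. This gives the third bound. ∎

The second inequality in (1) also gives
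$$\big(4p(1-p)\big)^m\le2\min(p,1-p)+(2m+1)^{-1/2}.\tag2$$

### 3.2 Expectation of additive corrections

Sections 3.2 and 3.3 work in the Poisson scheme. Write $\mathrm{Po}(a;\lambda)=e^{-\lambda}\lambda^a/a!$. Let $L_a$ be the Laguerre polynomials, $\varphi_a(t)=e^{-t/2}L_a(t)$, and $J(s)=J_0(2\sqrt s)$, where $J_0$ is the Bessel function. Let $\omega$ be uniform on $[0,\pi]$. Unmarked integrals over a real variable are over $(0,\infty)$.

We use the following classical facts [11, Ch. 5], [12]. The $\varphi_a$ form an orthonormal basis of $L^2(0,\infty)$, and
$$t\varphi_a=(2a+1)\varphi_a-(a+1)\varphi_{a+1}-a\varphi_{a-1},\qquad (t\varphi_a')'+\big(a+\tfrac12-\tfrac t4\big)\varphi_a=0,\tag3$$
$$\sum_a\mathrm{Po}(a;\lambda)L_a(t)=J(\lambda t),\qquad \int\mathrm{Po}(a;\lambda)J(\lambda t)\,d\lambda=e^{-t}L_a(t).\tag4$$
For $s\ge0$ we have $|J(s)|\le1$, $|1-J(s)|\le s$ and $(sJ')'=-J$. Neumann's addition formula states that
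$$J(\gamma^+t)J(\gamma^-t)=\mathsf E_\omega J(\rho t),\qquad \rho=\gamma-2\sqrt{\gamma^+\gamma^-}\cos\omega\in[0,2\gamma].$$

The recurrence in (3) gives the representation on which the paper rests:
$$\breve W(a,b)=\int\Big(a+b+\frac{1-t}2\Big)\varphi_a(t)\varphi_b(t)\,dt .$$
Large $t$ contribute much to the variance of this integral and almost nothing to its mean, so we cut them off. Fix $\varepsilon\in(0,\frac14)$ and a smooth nonincreasing function $\chi$ equal to 1 on $[0,1]$ and to 0 on $[1+\varepsilon,\infty)$. For $\Omega\ge2$ put $W_\Omega(0,0)=0$ and otherwise
$$W_\Omega(a,b)=\int\chi(t/\Omega)\Big(a+b+\frac{1-t}2\Big)\varphi_a(t)\varphi_b(t)\,dt .$$

**Lemma 2.** *With $\bar\gamma=\min(\gamma,\sqrt\gamma)$,*
$$0\le\beta\le\bar\gamma,\qquad|\gamma\,\partial_\gamma\beta|\le C\bar\gamma,\qquad|\mathsf EW_\Omega-\beta|\le C\,\Omega^2e^{-\Omega}\bar\gamma .$$

*Proof.* By (4), $\mathsf EL_a(t)L_b(t)=\mathsf E_\omega J(\rho t)$. Inserting the factor $n-\gamma$ under the expectation amounts to applying $\gamma\partial_\gamma$ at fixed $p$, and on $J(\rho t)$ this operator equals $t\partial_t$. For $H=e^{-t}$ or $H=(1-\chi(t/\Omega))e^{-t}$, integration by parts therefore gives
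$$\mathsf E\int\Big(n+\frac{1-t}2\Big)H\,L_aL_b\,dt=\mathsf E_\omega\int(\gamma H+H_1)J(\rho t)\,dt,\qquad H_1=\frac{1-t}2H-(tH)'.$$
With the first choice of $H$ we get $\beta=\mathsf E_\omega(\gamma-\rho/2)e^{-\rho}$, and so $\gamma\partial_\gamma\beta=\mathsf E_\omega(\gamma-\rho/2)(1-\rho)e^{-\rho}$. The first two claims follow from
$$\gamma\,\mathsf E_\omega\frac1{1+\rho}=\frac\gamma{\sqrt{(1+\gamma)^2-4\gamma^+\gamma^-}}\le\frac\gamma{\sqrt{1+2\gamma}}\le\bar\gamma.\tag5$$

With the second choice, after removing the contribution of $n=0$, we get
$$\beta-\mathsf EW_\Omega=\gamma\,\mathsf E_\omega\int HJ(\rho t)\,dt+\mathsf E_\omega\int H_1\big(J(\rho t)-e^{-\gamma}\big)dt .$$
The differential equation for $J$ gives
$$(1+\rho)\int HJ(\rho t)\,dt=\int\big(H-(tH')'\big)J(\rho t)\,dt=O(\Omega e^{-\Omega}),$$
so (5) bounds the first term. In the second term we use $|J(\rho t)-e^{-\gamma}|\le\min(2,\,2\gamma t+\gamma)$, which bounds it by $C\Omega^2e^{-\Omega}\min(1,\gamma)$. ∎

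### 3.3 Variance of additive corrections

For a smooth compactly supported function $g$ on $[0,\infty)$ and $\Omega\ge2$, write
$$g_{ab}=\int g(t/\Omega)\varphi_a\varphi_b\,dt,\qquad \kappa_a=\min\Big(1,\sqrt{\Omega/(a+1)}\Big).$$
By Parseval's identity, $\sum_bg_{ab}^2=(g^2)_{aa}$.

**Lemma 3.** *For fixed $g$ the following hold.*

(i) $|g_{ab}|\le C\sqrt{\kappa_a\kappa_b}$ *and* $\sum_bg_{ab}^2\le C\kappa_a$.

(ii) $\sum_b(a-b)^2g_{ab}^2\le C\sqrt{(a+1)/\Omega}$.

(iii) *If $a,\Omega\to\infty$ with $\Omega=O(a)$, then* $g_{aa}=\mathsf E_\omega\,g(4a\sin^2\omega/\Omega)+o(\sqrt{\Omega/a})$.

*Proof.* For $s>0$,
$$\int e^{-st}\varphi_a^2\,dt=\frac1{1+s}\,\mathsf E_\omega\Big(1-\frac{4s\sin^2\omega}{(1+s)^2}\Big)^a.\tag6$$
Indeed, both sides have the generating function $[(1-z)((1+s)^2-z(1-s)^2)]^{-1/2}$. On the left this follows from the Hardy–Hille formula
$$\sum_az^aL_a(t)^2=\frac{e^{-2tz/(1-z)}}{1-z}\,I_0\Big(\frac{2t\sqrt z}{1-z}\Big),$$
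and on the right from summing a geometric series.

Taking $s=1/\Omega$ in (6) gives $\int e^{-t/\Omega}\varphi_a^2\,dt\le\mathsf E_\omega e^{-a\sin^2\omega/\Omega}\le C\kappa_a$. Since $|g(x)|\le Ce^{-x}$, the Cauchy–Schwarz inequality proves (i).

For (ii), put $f(t)=g(t/\Omega)$. By the differential equation in (3), $(a-b)g_{ab}$ is the $b$-th coefficient of the function $(tf')'\varphi_a+2tf'\varphi_a'$. So the sum in (ii) is at most
$$C\Omega^{-2}+C\Omega^{-1}\int te^{-t/\Omega}\varphi_a'^2\,dt .$$
Multiplying the same equation by $e^{-t/\Omega}\varphi_a$ and integrating by parts, we find
$$\int te^{-t/\Omega}\varphi_a'^2\,dt=\int\Big(a+\frac12-\frac t4-\frac1{2\Omega}+\frac t{2\Omega^2}\Big)e^{-t/\Omega}\varphi_a^2\,dt\le C(a+1)\kappa_a .$$
This proves (ii).

For the functions $e^{-ix}$, $i=1,2,\dots$, in place of $g$, relation (iii) follows from (6). For any $\delta>0$, the Weierstrass theorem gives a linear combination of these functions that differs from $g$ by at most $\delta e^{-x}$. This difference contributes $O(\delta\sqrt{\Omega/a})$ to each side, which proves (iii). ∎

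**Lemma 4.** *For $\Omega\ge\Omega_0(\varepsilon)$ and all $\gamma,p$, we have $|W_\Omega(a,b)|\le C\sqrt{n\Omega}$ and*
$$\mathsf EW_\Omega^2\le(1+\varepsilon)^2\,2\min(p,1-p)\,\gamma\,\Psi\big(\gamma,\sqrt{2\Omega}\big)+C\gamma .$$

*Proof.* Write $v(\cdot)=\Psi(\cdot,\sqrt{2\Omega})$. For $n\ge1$ we have $W_\Omega=G_{ab}+(b-a)\chi_{ab}$, where, by (3),
$$G_{ab}=\int\chi(t/\Omega)\Big(2a+\frac{1-t}2\Big)\varphi_a\varphi_b\,dt=a\chi_{ab}+\frac{a+1}2\chi_{a+1,b}+\frac a2\chi_{a-1,b}.$$
Put $\Gamma_a=\sum_bG_{ab}^2$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\Gamma_a\le C(a+1)^2\kappa_a,\qquad\sum_b(a-b)^2G_{ab}^2\le\frac{C(a+1)^2}{\kappa_a},\qquad\sum_b|a-b|G_{ab}^2\le C(a+1)^2.\tag7$$

For the pointwise bound, assume $b\le a$ by symmetry. If $b\ge a/2$, Lemma 3(i) gives $|W_\Omega|\le C(a+1)\kappa_a$. If $b<a/2$, then (7) and Lemma 3(ii) give $|W_\Omega|\le C(a+1)^{1/4}$. In both cases $|W_\Omega|\le C\min(n,\sqrt{n\Omega})$. This also proves the second claim for $\gamma\le1$, so assume $\gamma>1$.

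We next show that
$$\Gamma_a\le(1+\varepsilon)\sqrt{2\pi}\,(2a)^{3/2}v(2a)+C.\tag8$$
For bounded $a$ this follows from (7), so let $a,\Omega\to\infty$. If $\Omega\ge4a$, replace $\chi$ by 1 in Parseval's identity. This gives $\Gamma_a\le a^2+\frac14(a+1)^2+\frac14a^2$, while $\sqrt{2\pi}(2a)^{3/2}v(2a)=\frac32a^2$. If $\Omega<4a$, apply Lemma 3(iii) to $x^i\chi(x)^2$ for $i=0,1,2$. We get
$$\Gamma_a=4a^2\,\mathsf E_\omega\big[\cos^4\omega\;\chi(4a\sin^2\omega/\Omega)^2\big]+o\big(a^{3/2}\sqrt\Omega\big).$$
The substitution $y=\sqrt{8a}\sin\omega$ bounds the main term by $\sqrt{2\pi}(2a)^{3/2}\Psi(2a,\sqrt{2(1+\varepsilon)\Omega})$, and the last factor is at most $\sqrt{1+\varepsilon}\,v(2a)$. This proves (8).

By symmetry assume $\gamma^-\ge\gamma/2$. Fourier inversion gives $|\mathrm{Po}(b;\gamma^-)-\mathrm{Po}(a;\gamma^-)|\le C|a-b|/\gamma$. With the last bound in (7), this yields
$$\mathsf EG_{ab}^2\le\sum_a\mathrm{Po}(a;\gamma^+)\,\mathrm{Po}(a;\gamma^-)\,\Gamma_a+C\gamma .$$
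For $a\ge1$ the product of the two probabilities is at most $\mathrm{Po}(2a;\gamma)(4p(1-p))^a/\sqrt{\pi a}$. Using (8), (2) and $v(n)\le C\sqrt n$, we obtain
$$\mathsf EG_{ab}^2\le(1+\varepsilon)\,2\min(p,1-p)\;\mathsf E\big[2n\,v(n);\ n\text{ even}\big]+C\gamma .$$
The last expectation equals $\gamma\,\mathsf E[2v(n+1);\ n\text{ odd}]$. Now $\mathsf P(n\text{ odd})\le\frac12$, and concavity gives $v(n+1)\le v(\gamma)+C|n+1-\gamma|/\sqrt\gamma$. So this expectation is at most $\gamma(v(\gamma)+C)$.

Finally, $\mathsf E(b-a)^2\chi_{ab}^2\le C\gamma$ by Lemma 3(ii). The inequality $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$ completes the proof. ∎

### 3.4 Constructing the estimate

Call a cell *marked* if it contains one of the last $\lceil\ell^2\rceil$ sample points. Put $\Omega_j=\sqrt\ell$ for marked cells and $\Omega_j=(1+\varepsilon)\ell/2$ for the others. Marking serves only to make the error asymptotically normal when some cells are very heavy.

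Let $\bar N=N-\sqrt N/\varepsilon$. Independently of the sample, draw $N'$ from the Poisson law with mean $\bar N$, conditioned on $N'\le N-\lceil\ell^2\rceil$. Let $a_j',b_j'$ be the counts among the first $N'$ points. The estimate is
$$\hat R=\widetilde R+\hat S,\qquad \hat S=\frac1{\bar N}\sum_jW_{\Omega_j}(a_j',b_j').$$
It does not use $r$, $M$ or the number of cells.

**Theorem 2.** *For $N\ge N_0(\varepsilon)$ and every distribution $c$,*
$$\mathsf E(\hat R-R)^2\le(1+\varepsilon)^5\,\frac{2R^*(c)}N\,\Psi\big(M(c),\sqrt\ell\big)+\frac CN.\tag9$$
*In the setting of Theorem 1, for either sign and every $x>0$,*
$$\limsup_{N\to\infty}\sup_{c\in\mathcal C(r,M)}\mathsf P\big(\pm(\hat R-R)>x\sigma\big)\le(1+\varepsilon)\Big(1-\Phi\big(x(1+\varepsilon)^{-3/2}\big)\Big).\tag{10}$$

*Proof.* By Lemma 2, $|S_{\bar N}-S_N|\le C/\sqrt N$. Together with Lemma 1, this shows that $\hat R-R$ differs from $\hat S-S_{\bar N}$ by $O(N^{-1/2})$ in $L^2$.

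By Chebyshev's inequality, the event on which $N'$ is conditioned has probability at least $1/(1+\varepsilon)$ for large $N$. At the price of a factor $1+\varepsilon$ we may therefore study $\hat S$ in the Poisson scheme, with marks independent of the counts. We condition on the marks.

We have $\sum_j\bar\gamma_j\le\bar N$, and the same sum over marked cells is at most $\sqrt{\lceil\ell^2\rceil\bar N}$. By Lemma 2, the bias of $\hat S$ is at most
$$C\ell^2N^{-(1+\varepsilon)/2}+C\ell^2e^{-\sqrt\ell}N^{-1/2}=o(N^{-1/2}).$$
By independence, Lemma 4 and Jensen's inequality,
$$\operatorname{Var}\hat S\le(1+\varepsilon)^3\frac2N\sum_jr_j\Psi(N\alpha_j,\sqrt\ell)+\frac CN\le(1+\varepsilon)^3\frac{2R^*(c)}N\Psi(M(c),\sqrt\ell)+\frac CN .$$
This gives (9).

For (10), take any sequence of distributions in $\mathcal C(r,M)$. Separating the cells with $N\alpha_j\le\ell^2$ from the others, we see that the sum of $r_j$ over marked cells is at most $2\ell^4/N+\min(1,M/\ell^2)$. By Lemma 4, marked cells contribute at most
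$$\frac CN\big(1+\ell^{1/4}\min(1,M/\ell^2)\big)=o(\sigma^2)$$
to the variance.

With probability at least $1-\ell e^{-\ell}$, every unmarked cell has $\alpha_j\le1/\ell$. For such cells $|W_{\Omega_j}|\le C\sqrt N=o(N\sigma)$ on the event $n_j'\le3N/\ell$. The complementary events contribute at most $C\ell\sum_j\mathsf E[n_j';\,n_j'>3N/\ell]=o(1)$ to the sum of second moments. So Lindeberg's condition holds. Every subsequential limit law of $(\hat S-S_{\bar N})/\sigma$ is thus centered normal, possibly degenerate, with variance at most $(1+\varepsilon)^3$. ∎

Since $\varepsilon$ is arbitrary, both upper bounds of Theorem 1 follow.

### 3.5 Finding the worst distributions

We construct a family of priors that the sample can barely distinguish, but along which the bias changes as fast as possible. The conclusion will follow from the Hájek–Le Cam theorem [13, Theorem 3.11.5] in this form.

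*Suppose that for every real $h$ we have $\ln(dP_{N,h}/dP_{N,0})=hZ_N-h^2/2+o_P(1)$ under $P_{N,0}$, where $Z_N$ converges in law to a standard normal $Z$. Let $\mathcal L\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Then for all possibly randomized statistics $T_N$,*
$$\sup_{\mathcal H\text{ finite}}\ \liminf_N\ \max_{h\in\mathcal H}\ \mathsf E_h\mathcal L(T_N-h)\ge\mathsf E\mathcal L(Z).$$

**Choice of parameters.** Replacing $M$ by $\min(M,K\ell)$ shrinks the class and multiplies $\sigma^2$ by at least $(1-\frac1{4K})^{3/2}$. Since $K$ is arbitrary, we may assume $M\le K\ell$. Passing to a subsequence, assume that $\min(\ell/(2M),3)\to\tau>0$. Then
$$\frac{\Psi(M,\sqrt\ell)}{\sqrt M}\to\frac U{\sqrt{2\pi}},\qquad U=\mathsf E_\omega\big[\cos^4\omega;\ 2\sin^2\omega<\tau\big].$$

Fix a smooth function $g$ with $0\le g\le1$ and support in $[0,\tau']$, where $\tau'<\tau$. Fix a probability density on $(0,\infty)$ of the form $q(z)=\sum_{i=1}^{i_0}q_ie^{-iz}$ with $\int z^2q<\int zq$. Fix a small $\delta>0$. Define
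$$A(z)=\mathsf E_\omega\big[\cos^2\omega\;g(2z\sin^2\omega)\big],\qquad B(z)=\mathsf E_\omega\,g(2z\sin^2\omega)^2,$$
$$U'=\frac{(1-\delta)^2}{(1-\delta)\int zq+2\delta}\cdot\frac{\big(\int zAq\big)^2}{\int\sqrt z\,Bq}.$$
These choices can bring $U'$ arbitrarily close to $U$. First let $g$ approximate $(1-x/2)_+\mathbf 1\{x<\tau\}$, so that $A(1)$ and $B(1)$ approach $U$. Then take $q$ proportional to $e^{-iz}(1-e^{-z})^j$ with large $i,j$, concentrated near a point slightly below 1. Finally take $\delta$ small. Below, $g_{ab}$ is defined with $\Omega=M$.

**The prior and its perturbation.** For a signed measure $\nu$ on pairs $(\gamma^+,\gamma^-)$, write
$$\hat\nu(a,b)=\int\mathrm{Po}(a;\gamma^+)\,\mathrm{Po}(b;\gamma^-)\,d\nu .$$
The prior $\Pi_0$ for one cell is a mixture. With probability $1-\delta$ we take $p=\frac12$ and give $\gamma/M$ the density $q$. With probability $\delta$ we take $\gamma^+,\gamma^-$ independent and exponential with mean $M$.

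Put $d_i=1+i/M$ and
$$w(n)=\int\mathrm{Po}(n;Mz)\,q(z)\,dz=\frac1M\sum_iq_id_i^{-n-1}.$$
Then $w(n)\le Cd_1^{-n}/M$ and $|w(n+1)-w(n)|\le Cd_1^{-n}/M^2$. Also $Mw(n)\to q(z)$ when $n/M\to z$. The two components of the prior give
$$\hat\Pi_0(a,b)\ge(1-\delta)\,w(n)\binom na2^{-n}+\frac{w(n)}{CM}.\tag{11}$$

Let $\nu$ be the signed measure with density
$$\frac1M\sum_iq_id_i\,e^{-i\gamma/M}\int g(t/M)\,e^t\,J(d_i\gamma^+t)\,J(d_i\gamma^-t)\,dt .$$
The second formula in (4), and comparison with the exponential component of $\Pi_0$, give
$$\hat\nu(a,b)=w(n)\,g_{ab},\qquad\Big|\frac{d\nu}{d\Pi_0}\Big|\le CM^2e^{\tau'M}.\tag{12}$$
By Lemma 3(i,ii) and the Cauchy–Schwarz inequality, $\sum_b|g_{ab}|\le C(1+a/M)^{1/4}$. Hence the total mass $\nu(1)=\sum_{a,b}\hat\nu(a,b)$ is $O(1)$. Put
$$\nu_0=\nu-\nu(1)\Pi_0,\qquad D=\int\beta\,d\nu_0,\qquad I=\sum_{a,b}\frac{\hat\nu_0(a,b)^2}{\hat\Pi_0(a,b)}.$$
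Here $D$ is the rate of change of the bias in the direction $\nu_0$, and $I$ is the Fisher information of one cell.

**Calculation of $D$.** We have $\int\beta\,d\nu=\sum_{a,b}\breve W(a,b)w(n)g_{ab}$. Since $\breve W$ vanishes for $|a-b|>1$, replacing $w(n)$ by $w(2a)$ costs $O(1)$. By Parseval's identity and Lemma 3(iii), when $2a/M\to z>0$,
$$\sum_b\breve W(a,b)\,g_{ab}=\int\Big(2a+\frac{1-t}2\Big)g(t/M)\varphi_a^2\,dt=M\big(zA(z)+o(1)\big).$$
This sum is always $O(a+1)$, so dominated convergence applies to the sum over $a$. Also $\int\beta\,d\Pi_0=O(\sqrt M)$ by Lemma 2. Thus
$$D\sim\frac M2\int zAq\,dz.\tag{13}$$

**Calculation of $I$.** We have $I\le\sum_{a,b}\hat\nu^2/\hat\Pi_0$. For the terms with $|a-b|>(a+1)^{1/3}$, use the second summand in (11) and Lemma 3(ii). These terms contribute at most
$$C\sum_ad_1^{-a}(a+1)^{-2/3}\sqrt{(a+1)/M}=O(M^{1/3}).$$
For the remaining terms, use the first summand in (11). Here $2^n/\binom na$ is at most $C\sqrt{a+1}$, and it equals $(1+o(1))\sqrt{\pi a}$ as $a\to\infty$. By Lemma 3(iii), $\sum_bg_{ab}^2\to B(z)$ when $2a/M\to z>0$. Dominated convergence gives
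$$I\le(1+o(1))\,\frac{\sqrt{2\pi M}}{4(1-\delta)}\int\sqrt z\,Bq\,dz.\tag{14}$$
Moreover $D^2\le I\sum_{a,b}\breve W^2\hat\Pi_0\le CM^2I$, so $I$ is bounded away from zero.

**The family of distributions.** Put
$$\mu=\int\gamma\,d\Pi_0=M\Big((1-\delta)\int zq+2\delta\Big),\qquad k=\Big\lfloor\frac{2r(1-\delta)N}\mu\Big\rfloor,\qquad \Pi_h=\Pi_0+\frac{h\,\nu_0}{\sqrt{kI}}.$$
Since $\tau'<\tau$, we have $e^{\tau'M}\le N^{1/2-\delta'}$ for some $\delta'>0$ and all large $N$. On the other hand $k\ge N/(C\ell)$. By (12), for fixed $h$ and large $N$ the measure $\Pi_h$ is a probability measure, and $d\Pi_h/d\Pi_0\to1$ uniformly. This step is the source of the upper limit $\sqrt{\ln N}$ in Theorem 1.

Draw the parameters of cells $1,\dots,k$ independently from $\Pi_h$. Cell 0 is an impulse with $p_0=0$ and the nonrandom intensity $\gamma_0=N+\Delta-k\mu$, where $\Delta=\sqrt N\,M^{5/8}$. Let $\bar N=\sum_{j\ge0}\gamma_j$, and let $c$ be the distribution with $\alpha_j=\gamma_j/\bar N$. We observe the Poisson counts.

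After averaging over the prior, the counts in cells $1,\dots,k$ are i.i.d. The likelihood ratio of one cell is $1+h\xi/\sqrt k$, where $\xi=\hat\nu_0/(\hat\Pi_0\sqrt I)$. Under $h=0$ the variable $\xi$ has mean 0 and variance 1, and $\sup|\xi|=o(\sqrt k)$. Expanding the logarithm and applying Lindeberg's theorem verifies the hypothesis of the Hájek–Le Cam theorem.

By the Cauchy–Schwarz inequality, $|\int\gamma\,d\nu_0|=|\sum_{a,b}n\,\hat\nu_0|\le CM\sqrt I$. So for each fixed $h$ we have $\bar N=N+\Delta+O_P(\sqrt{NM})$, and with probability tending to 1 at least $N$ points are observed.

The law of large numbers gives
$$R^*(c)\le r(1-\delta)+o_P(1),\qquad \frac{M(c)}M=\frac{\int z^2q}{\int zq}+O(\delta)+o_P(1).$$
For small $\delta$, therefore, $c\in\mathcal C(r,M)$ with probability tending to 1.

**The lower bound.** Select $N$ of the observed points at random, in random order. Given $c$, and given that there are enough points, they form an i.i.d. sample from $c$. Let $R$, $\widetilde R$ and an arbitrary estimate $\hat R$ refer to this sample.

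By Lemma 2,
$$\Big|NS_N(c)-\sum_{j\ge0}\beta(\gamma_j,p_j)\Big|=O_P\Big(\frac\Delta N\sqrt{kN}\Big)=O_P\big(\sqrt N\,M^{1/8}\big).$$
Since $\beta^2\le\gamma$, the sum on the left equals $k\int\beta\,d\Pi_h+O_P(\sqrt N)$. Put $s=D\sqrt{k/I}$. By (13) and (14),
$$s^2\ge(1+o(1))\,2rN\sqrt M\,\frac{U'}{\sqrt{2\pi}}=(1+o(1))\frac{U'}U\,N^2\sigma^2.\tag{15}$$
In particular, all the error terms above are $o_P(s)$. Lemma 1 now gives
$$N(R-\widetilde R)=k\int\beta\,d\Pi_0+hs+o_P(s).$$
Define the statistic $T_N=\big(N(\hat R-\widetilde R)-k\int\beta\,d\Pi_0\big)/s$, with $T_N=0$ if there are fewer than $N$ points. Then $T_N-h=N(\hat R-R)/s+o_P(1)$. For every Lipschitz loss $\mathcal L$ of the kind described above, the Hájek–Le Cam theorem yields
$$\liminf_N\sup_{c\in\mathcal C(r,M)}\mathsf E\,\mathcal L\big(N(\hat R-R)/s\big)\ge\mathsf E\mathcal L(Z).$$
Approximate the losses $y^2$ and $\mathbf 1\{|y|>x\}$ from below, use (15), and let $U'\to U$. This proves both lower bounds and completes the proof of Theorem 1. ∎

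The construction uses only $o(N)$ cells. So Theorem 1 also holds when the number of cells is prescribed and proportional to $N$, which is the regime of [1].

## 4 Estimates comparison

We now compare the optimal accuracy with that of leave-one-out. Its error is given by the same integral, without the cutoff.

**Theorem 3.** *Fix $r\in(0,\frac12]$. If $M\to\infty$ and $M=o(N)$, then*
$$\sup_{c\in\mathcal C(r,M)}\mathsf E(\breve R-R)^2\sim\frac{2r}N\,\Psi(M,\infty)=\frac{2r}N\cdot\frac{3\sqrt M}{8\sqrt{2\pi}}.$$
*Hence leave-one-out is asymptotically minimax on $\mathcal C(r,M)$ if and only if $\limsup M/\ln N\le\frac14$.*

*Proof.* Here the sample size is exactly $N$, and $\gamma=N\alpha$. Since $\mathsf E\breve R=F_{N-1}$, Lemma 1 shows that it is enough to evaluate $\operatorname{Var}\sum_j\breve W_j$.

Put $m=\lfloor n/2\rfloor$ and $u_m=\binom{2m}m(p(1-p))^m$. Then $\mathsf E[\breve W\mid n]=nu_m/2=O(\sqrt n)$. This function of $n$ has bounded increments, because
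$$0\le u_m-u_{m+1}\le u_m\Big(\theta^2+\frac1{2m+2}\Big)\le C(m+1)^{-3/2}.$$
Conditioning on all $n_j$ and applying the Efron–Stein inequality, we get
$$\operatorname{Var}\sum_j\breve W_j=\sum_j\mathsf E\breve W_j^2+O(N).$$

The nonzero value of $\breve W$ is $n/2$ for even $n$ and $(n+1)/4$ for odd $n$. By Stirling's formula,
$$\mathsf E[\breve W^2\mid n]=\frac{3+(-1)^n}{8\sqrt{2\pi}}\,n^{3/2}\big(4p(1-p)\big)^m+O(n).$$
Now use (2), the bound $\mathsf E|n^{3/2}-\gamma^{3/2}|\le C\gamma$, and $\mathsf E(-1)^n=(1-2\alpha)^N$. For $\alpha\le\frac34$ we obtain
$$\mathsf E\breve W^2\le2\min(p,1-p)\,\gamma\,\Psi(\gamma,\infty)+O(\gamma),$$
with equality when $p=\frac12$. A cell with $\alpha>\frac34$ has $\min(p,1-p)\le2M/N$, so it contributes only $O(M\sqrt N+N)=o(N\sqrt M)$.

Summation and Jensen's inequality give the upper bound. It is attained by $\lceil2rN/M\rceil$ equal cells with $p=\frac12$ and total probability $2r$, together with an impulse. Finally, $\Psi(M,\sqrt\ell)/\Psi(M,\infty)\to1$ exactly when $\limsup 4M/\ell\le1$. ∎

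The limiting ratio of the minimax mean squared error to that of leave-one-out depends only on $M/\ln N$:

| $M/\ln N$ | $\le1/4$ | $1/2$ | $1$ | $4$ | $25$ | $100$ |
|---|---|---|---|---|---|---|
| ratio | 1 | 0.924 | 0.747 | 0.411 | 0.169 | 0.085 |

The threshold has a simple interpretation. The most rapidly oscillating part of $\breve W$ behaves like $(-1)^n$, whose mean in a cell of size $M$ is $e^{-2M}$. This part can be discarded only when its mean falls below $N^{-1/2}$.

## 5 Confidence intervals

Apply Theorem 1 to the midpoint of an interval. Among intervals of nonrandom length with confidence probability $\eta$ for all distributions, the smallest half-length is asymptotically
$$\Phi^{-1}\Big(\frac{1+\eta}2\Big)\frac{(\ln N)^{1/4}}{\sqrt{\pi\sqrt{2\pi}\,N}}\approx0.356\;\Phi^{-1}\Big(\frac{1+\eta}2\Big)\frac{(\ln N)^{1/4}}{\sqrt N}.$$
If the Bayesian risk is at most $r$, this half-length is multiplied by $\sqrt{2r}$.

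The level $r$ need not be known. Take the estimate of Section 3.4 and, as in [1], a one-sided interval:
$$\Big[0,\ \hat R+x\sqrt{\frac{2(\hat R_++\varepsilon)\sqrt{\ln N}}{\pi\sqrt{2\pi}\,N}}\,\Big].$$
Uniformly over all distributions, the probability that it misses $R$ is asymptotically at most the right side of (10).

To see this, take any sequence of distributions and pass to a subsequence with $R^*(c)\to r_0$. Put $r=\min(r_0+\varepsilon/2,\frac12)$. Since $R\ge R^*(c)$, inequality (9) gives $\hat R_++\varepsilon\ge r$ with probability tending to 1. It remains to apply (10) with this $r$ and $M=\infty$.

## 6 Conclusions

For the histogram classifier, a single function $\Psi$ gives the best possible accuracy of risk estimation, the length of the shortest confidence intervals, and the worst-case error of leave-one-out. Leave-one-out cannot be improved asymptotically up to $\frac14\ln N$ points per cell. Beyond that point, cutting off its Laguerre integral is strictly better, and over all distributions it reduces the mean squared error from the order $N^{-1/2}$ to $\sqrt{\ln N}/N$.

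The mixtures of noise and impulse that maximize the bias of empirical risk in [1] turn out, after a small contamination, to be the hardest for every estimate.

The results are asymptotic. The remainder $C/N$ in (9) is only logarithmically smaller than the main term, and we have not optimized it. The lower bound does not cover a prescribed number of cells much smaller than $N/\ln N$, and partitions chosen from the data are not treated.

## References

1. Nedelko V. Exact and empirical estimation of misclassification probability. arXiv:1408.3332. 2014.
2. Devroye L., Györfi L., Lugosi G. A Probabilistic Theory of Pattern Recognition. Springer, 1996.
3. Braga-Neto U., Dougherty E.R. Exact performance of error estimators for discrete classifiers. Pattern Recognition. 2005. V. 38. Pp. 1799–1814.
4. Nachum I., Urbanke R., Weinberger T. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554. 2025. Also: Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859. 2026.
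5. Kontorovich A., Pinelis I. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. arXiv:1606.08920. 2016.
6. Gupta V., Huang M., Rusmevichientong P. Debiasing in-sample policy performance for small-data, large-scale optimization. arXiv:2107.12438. 2021.
7. Wu Y., Yang P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inform. Theory. 2016. V. 62.
8. Kim A.K.H. Minimax bounds for estimation of normal mixtures. Bernoulli. 2014. V. 20.
9. Orlitsky A., Suresh A.T., Wu Y. Optimal prediction of the number of unseen species. Proc. Natl. Acad. Sci. USA. 2016. V. 113.
10. Polyanskiy Y., Wu Y. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943. 2021.
11. Szegő G. Orthogonal Polynomials. 4th ed. American Mathematical Society, 1975.
12. Watson G.N. A Treatise on the Theory of Bessel Functions. 2nd ed. Cambridge University Press, 1944.
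13. van der Vaart A.W., Wellner J.A. Weak Convergence and Empirical Processes. Springer, 1996.
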